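# Delayed Bandit Convex Optimization at the Full-Information Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization (BCO) in which each loss value arrives after an arbitrary delay. Let $n,T,d,D,\sigma$ be the dimension, horizon, maximum delay, total delay, and largest number of pending observations. Wan et al. (2024) proved an $O(\sqrt nT^{3/4}+\sqrt{dT})$ regret bound, whose second term has since been reduced to $O(\sqrt D)$. We improve both terms. Any algorithm for delayed online linear optimization can be run on bandit feedback so that its regret is kept *with coefficient exactly one*, at an additive cost of $\tilde O(n^{3/2}\sqrt T/\epsilon)+O(\epsilon\sigma)$ for any $\epsilon\in(0,1]$. The key idea is to give this algorithm bounded forecasts of the gradients in place of unbiased estimates. Consequently, for every delay sequence whose full-information minimax regret dominates the non-delayed bandit bound, the bandit and full-information minimax regrets agree up to a factor $1+o(1)$. For strongly convex losses, the same reduction gives $\tilde O(n^{3/2}\sqrt T)+O(\sigma\log T)$ regret, whereas earlier bounds with this delay term grow as $T^{2/3}$.

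## 1 Introduction

BCO with delayed feedback is a game of $T$ rounds on a convex set $\mathcal K\subset\mathbb R^n$. In round $t$, a player picks $x_t\in\mathcal K$ and suffers a convex loss $f_t(x_t)$. The player learns only this number, and only at the end of round $t+d_t-1$, where $d_t\ge1$. Performance is measured by
$$\mathrm{Reg}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

Let $d=\max_td_t$ and $D=\sum_td_t$. The main theorem of Wan et al. (2024) gives expected regret $O(\sqrt nT^{3/4}+\sqrt{dT})$, which Ryabchenko et al. (2026) sharpened to $O(\sqrt nT^{3/4}+\sqrt D)$. Without delays, $\tilde O(n^{3/2}\sqrt T)$ is now attainable (Bakhtiari et al., 2026). Running several copies of such an algorithm (Joulani et al., 2013) handles up to $\sigma$ pending observations, but yields the product $\tilde O(n^{3/2}\sqrt{\sigma T})$. It is therefore natural to ask whether a bandit player must pay any more for delay than a player who receives gradients.

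We show that it need not, up to lower-order terms. Suppose the losses are $G$-Lipschitz and $\mathcal K$ has radius $R$. Let $V$ be the exact minimax regret of the full-information game with the same set and the same delays. We obtain regret at most
$$V+\min\Big\{O(\sqrt nT^{3/4}),\ \ \epsilon GR\sigma+\tilde O(n^{3/2}\sqrt T/\epsilon)\Big\},$$
where always $\sigma=O(V)$. This identifies the leading constant. For example, on a ball with a fixed delay $d\gg n^3\log^6(2nT)$ that divides $T$, the bandit minimax regret is $(1+o(1))GR\sqrt{dT}$.

The bound comes from a reduction with two components.

- An auxiliary learner processes observations in their order of arrival, so it suffers no delay. It absorbs all the estimation noise.
- An arbitrary full-information learner suffers the delay, but receives only vectors of norm at most $G$.

The reduction also preserves curvature without knowing it. For strongly convex losses we obtain $\tilde O(n^{3/2}\sqrt T)+O(\min\{\sigma\log T,\sqrt D\})$ regret, with a dimension-free delay term. For fixed $n$ and delay $\sqrt T$, this lowers the best previous rate from $\tilde O(T^{2/3})$ to $\tilde O(\sqrt T)$.

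## 2 Related work

### 2.1 Standard OCO and BCO

In online convex optimization (OCO), gradient descent has $O(\sqrt T)$ regret (Zinkevich, 2003), and Abernethy et al. (2008) found the exact minimax value on a ball. For BCO, Flaxman et al. (2005) obtained $O(\sqrt nT^{3/4})$, and Bubeck et al. (2021) obtained $\tilde O(\mathrm{poly}(n)\sqrt T)$ in polynomial time. Second-order methods (Lattimore and György, 2023; Fokkema et al., 2024) recently reached $\tilde O(n^{3/2}\sqrt T)$ for adversarial losses (Bakhtiari et al., 2026; mt0-svg, 2026; He and Zhang, 2026). We do not improve this non-delayed rate.

From these second-order methods we take Gaussian Hessian estimates and their accumulation in an inverse covariance. We also borrow the following ideas.

- Lifting to a cone, and cancelling estimation error with a negative regret term, appear in Lee et al. (2020).
- Mixing over comparators and learning rates follows MetaGrad (van Erven and Koolen, 2016).
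- Choosing forecasts that keep a potential from growing is defensive forecasting (Vovk et al., 2005).
- Subgradients of distance functions are used as in Cutkosky and Orabona (2018). Yang et al. (2024) use the slack in such a projection to retain strong convexity.

### 2.2 OCO and BCO with delays

Weinberger and Ordentlich (2002) handled fixed delays by interleaving copies of a learner. For arbitrary delays, gradients permit regret $O(\sqrt D)$ (Quanrud and Khashabi, 2015), and $O(\min\{\sigma\log T,\sqrt D\})$ under strong convexity (Qiu et al., 2025).

Delayed BCO was studied by Héliou et al. (2020), Bistritz et al. (2022), and Wan et al. (2024). The closest work is Ryabchenko et al. (2026). They match the order of the two full-information terms above, including a refinement that skips long delays. Their additive costs are $O(\sqrt nT^{3/4})$ and $O((nT)^{2/3}\log^{1/3}T)$, respectively. Like them and Joulani et al. (2016), we analyze observations in arrival order. Their reduction targets non-delayed learning with a movement penalty and passes on noisy gradient estimates. Ours targets delayed learning with bounded vectors, and needs no stability of the base learner.

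## 3 Main results

### 3.1 Preliminaries

Norms are Euclidean or operator norms, $\|v\|_A^2=v^\top Av$, and $\mathcal B$ is the unit ball. We write $\Pi$ for Euclidean projection, and $\mathrm{dir}(v)=v/\|v\|$ with $\mathrm{dir}(0)=0$. Our assumptions are those of Wan et al. (2024).

**Assumption 1.** $\mathcal K$ is compact and convex, and $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$.

**Assumption 2.** Each $f_t:\mathcal K\to[-M,M]$ is convex and $G$-Lipschitz.

**Assumption 3.** The losses and delays are fixed before the game, and observations carry their round indices.

Rates treat $G,M,R,r$ as constants unless these are displayed. Define
$$\mathcal O_t=\{s:s+d_s-1<t\},\qquad \sigma_t=t-|\mathcal O_t|,\qquad\sigma=\max_{t\le T}\sigma_t.$$
The $\sigma_t$ rounds in $[t]\setminus\mathcal O_t$, which include $t$, are *pending* at time $t$. We have $\sigma\le d$ and $\sum_t\sigma_t\le D$. Since $\mathcal O_s\subseteq\mathcal O_t$ for $s\le t$,
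$$\text{the $i$-th oldest round $s$ pending at time $t$ has }\sigma_s\ge i.\tag{1}$$
In particular, $\sigma\le\sqrt{2D}$.

Write $s\prec t$ if observation $s$ arrives before observation $t$, with ties broken by index. Each $\mathcal O_t$ is an initial segment of this order, and its elements precede $t$. In the analysis, observations arriving after round $T$ are also processed, which changes no action.

**Definition 1.** A *base learner* $\mathcal A$ is a deterministic rule that outputs $y_t\in\mathcal K$ given $\{(s,h_s):s\in\mathcal O_t\}$, where $\|h_s\|\le G$. For the given delays, set
$$\mathcal R(\mathcal A)=\sup_{h_1,\dots,h_T}\max_{x\in\mathcal K}\sum_t\langle h_t,y_t-x\rangle,\qquad V=\inf_{\mathcal A}\mathcal R(\mathcal A).$$
Let $V^{\rm ban}$ be the minimax expected bandit regret for these delays. In both minimax values, the player may depend on the delay sequence.

### 3.2 Our improved algorithms

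Suppose a loss has an unknown gradient $g$ at $y$, with $\|g\|\le G$. When its observation arrives, let $w$ be the current point of an auxiliary learner, and forecast $h=G\,\mathrm{dir}(y-w)$. Then $\langle g-h,y-w\rangle\le0$, so for all $x$,
$$\langle g,y-x\rangle\le\langle h,y-x\rangle+\langle g-h,w-x\rangle.\tag{2}$$
The first term is the regret of the base learner on a bounded vector. The second is a regret without delay, because $w$ is chosen on arrival.

To reach $\sqrt T$, exploration must adapt to curvature and remain feasible, although we do not control the points $y_t$. We therefore explore in the cone over $\mathcal K$, where one covariance matrix serves every center.

**Parameters.** Rescale so that $G=R=1$, and increase $M$ if needed so that $M\ge1$. Fix $\epsilon\in(0,1]$, a failure probability $\beta\in(0,1)$, and a sufficiently large absolute constant $C$. Set
$$N=\frac{CnTM}{r\beta},\qquad L=\ln N,\qquad \ell=10\sqrt L,\qquad\Gamma=20(M+1/r)\ell,$$
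$$c=\frac{CM\Gamma L\sqrt{nTL}}{\epsilon},\qquad\rho_0=\frac{C\sqrt{nL}}r,\qquad\rho_t=\rho_0+\frac{3\Gamma L}{c}\max_{s\le t}\sigma_s.$$
Note that $3\Gamma L\le c$ and $\rho_t\le N^2/2$.

**Lifting.** Let $\tilde x=(x,1)\in\mathbb R^{n+1}$. An affine function $e$ on $\mathbb R^n$ has a unique linear extension $e[\cdot]$ with $e[\eta\tilde x]=\eta e(x)$. The auxiliary learner keeps weights on the convex body
$$\mathcal V=\{\eta\tilde x:x\in\mathcal K,\ 0\le\eta\le1/(32M)\}.$$
Let $\mathbb E^A$ and $\mathbb P^A$ refer to $\zeta\sim\mathcal N(0,A^{-1})$ in $\mathbb R^{n+1}$, and write $F^A(v)=\mathbb E^AF(v+\zeta)$. With $\pi$ the Minkowski gauge of $\mathcal K$, define
$$P(x,\tau)=\max\{\pi(x)-\tau,0\}.$$
It vanishes exactly on the cone $\{\tau\tilde x:\tau\ge0,\ x\in\mathcal K\}$. Given a matrix $A_t$, define the set of safe centers by
$$\Psi_t(z)=P^{A_t}(\tilde z),\qquad\mathcal C_t=\{z\in\mathbb R^n:\Psi_t(z)\le N^{-30}\}.$$
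Finally, let $q(\zeta)=1+\max\{-1,\min\{1,\zeta_{n+1}\}\}\in[0,2]$. By symmetry, $q$ is a probability density relative to every centered Gaussian.

**Algorithm 1 (delayed gradient forecasting).**

*In round $t$:*

1. Let $A_t^\circ=\rho_t^2I+c^{-1}\sum_{s\in\mathcal O_t}(\hat H_s+J_s)$. Set $A_t=A_t^\circ$ if $\frac12\rho_t^2I\preceq A_t^\circ\preceq N^4I$, and $A_t=\rho_t^2I$ otherwise.
2. Get $y_t$ from $\mathcal A$, and set $z_t=\Pi_{\mathcal C_t}(y_t)$.
3. Draw $\zeta_t$ with density $q$ relative to $\mathcal N(0,A_t^{-1})$. If $\tilde z_t+\zeta_t=\tau\tilde x$ with $\tau>0$ and $x\in\mathcal K$, play $x_t=x$. Otherwise play $x_t=z_t$.

*When $Y_t=f_t(x_t)$ arrives, in the order $\prec$:*

4. Let $w_t\in\mathcal K$ be the point for which $\tilde w_t$ is proportional to $\int_{\mathcal V}vW_t(v)\,dv$, where
$$W_t(v)=\exp\sum_{s\prec t}\big(\hat e_s[v]-20M^2\|v\|_{A_s}^2\big).$$
5. Set $m_t=\Pi_{\mathcal C_t}(w_t)$, and send $h_t=\mathrm{dir}(y_t-m_t)$ to $\mathcal A$.
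6. Set $\nu_t=2\,\mathrm{dir}(w_t-m_t)$. Let $a_t=2/\|\nabla\Psi_t(m_t)\|$ if $w_t\notin\mathcal C_t$, and $a_t=0$ otherwise. With $U_t(x)=n+2-\|\zeta_t\|_{A_t}^2-\langle A_t\zeta_t,\tilde x\rangle$, store
$$J_t=a_t\nabla^2P^{A_t}(\tilde m_t),\qquad\hat H_t=Y_t(A_t\zeta_t\zeta_t^\top A_t-A_t),$$
$$\hat e_t(x)=Y_tU_t(x)-\|z_t-m_t\|+\langle\nu_t-h_t,m_t-x\rangle-1/N.$$

Lemma 6 shows that these steps are well defined. The matrices $\hat H_t$ and $J_t$ narrow the exploration in response to the loss and the boundary, respectively.

For short horizons, we apply (2) directly, in the original units.

**Algorithm 2.** Let $\delta=\sqrt{nMr/(6G)}\,T^{-1/4}$, $\eta=R/((nM/\delta+G)\sqrt T)$, and $w=0$. If $\delta\ge r$, always play $0$. Otherwise play $x_t=(1-\delta/r)y_t+\delta u_t$, with $u_t$ uniform on the unit sphere. When $f_t(x_t)$ arrives, set $w_t=w$, send $h_t=G\,\mathrm{dir}(y_t-w_t)$ to $\mathcal A$, and update
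$$w\leftarrow\Pi_{R\mathcal B}\Big(w_t-\eta\big(\tfrac n\delta f_t(x_t)u_t-h_t\big)\Big).$$

### 3.3 Theoretical guarantees

We first state the guarantee of Algorithm 1 in the original units. Let $M_0=\max\{1,M/(GR)\}$ and $\kappa=M_0(M_0+R/r)$, so that $L=\ln(CnTM_0R/(r\beta))$.

**Theorem 1.** *Under Assumptions 1–3, suppose $f_t$ is $\alpha_t$-strongly convex, where $\alpha_t=0$ is allowed. For any base learner, with probability at least $1-\beta$, Algorithm 1 satisfies, for all $x\in\mathcal K$,*
$$\sum_t\big(f_t(x_t)-f_t(x)\big)\le\sum_t\Big(\langle h_t,y_t-x\rangle-\frac{\alpha_t}{16}\|y_t-x\|^2\Big)+\epsilon GR\sigma+O\Big(\frac{GR\kappa L^3n^{3/2}\sqrt T}{\epsilon}\Big).$$
*Here $\|h_t\|\le G$, and the hidden constant is absolute. If observations arrive in playing order, as with a fixed delay, the bound also holds when $f_t$ depends on $x_1,\dots,x_{t-1}$.*

**Remark.** Algorithm 1 needs no advance knowledge of the delays or of the $\alpha_t$. It uses exact integrals and projections, and we make no claim about its running time. Algorithm 2 adds only $O(n)$ operations per round to the base learner.

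**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le\mathcal R(\mathcal A)+5R\sqrt{GMn/r}\,T^{3/4}+GR\sqrt T.$$

Next, we combine the two reductions with a minimax base learner.

**Theorem 3.** *Under Assumptions 1–3, let $M\ge GR$ and $E=n^{3/2}\sqrt T\log^3(2nT)$. For every delay sequence,*
$$Gr\sigma\le V\le V^{\rm ban}\le V+O\Big(\min\big\{\sqrt nT^{3/4},\ E+\sqrt{\sigma E}\big\}\Big).$$
*If $\mathcal K=R\mathcal B$, $n\ge2$, and all delays equal a divisor $d$ of $T$, then $V=GR\sqrt{dT}$.*

**Remark.** It follows that $V^{\rm ban}/V\to1$ whenever $V/\min\{\sqrt nT^{3/4},E\}\to\infty$. For $\sigma\le E$, the two values differ by only $\tilde O(n^{3/2}\sqrt T)$.

Finally, we give explicit rates for unknown delays.

**Theorem 4.** *Under the assumptions of Theorem 1, Algorithm 1 with $\epsilon=1$ and an explicit base learner that does not know the delays ensures, with probability at least $1-\beta$,*
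$$\mathrm{Reg}(T)\le6GR\sqrt D+\tilde O(n^{3/2}\sqrt T).$$
*If all losses are $\alpha$-strongly convex for a known $\alpha>0$, another such base learner gives*
$$\mathrm{Reg}(T)\le\frac{8G^2}{\alpha}\min\big\{\sigma(1+\ln T),\,2\sqrt D\big\}+GR\sigma+\tilde O(n^{3/2}\sqrt T).$$

**Remark.** The delay terms have the same order as those of Ryabchenko et al. (2026). Up to logarithms, the remaining term improves on theirs when $T\gg n^4$ for convex losses, and when $T\gg n^5$ for strongly convex losses.

## 4 Analysis

This section proves Theorem 1 from four lemmas. The appendix proves the lemmas and the other theorems.

### 4.1 Proof of Theorem 1

We work in the rescaled units, and $O(\cdot)$ hides absolute constants independent of $C$. Strong monotonicity of subgradients at interior points gives
$$\alpha_t\operatorname{diam}(\mathcal K)\le2.\tag{3}$$
Thus both sums in the theorem are $O(T)$ in absolute value, and we may assume $T\ge n$.

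Generate each $\zeta_t$ from $A_t$ and an independent random seed. Let $\mathbb E_t$ condition on the seeds of the rounds $s\prec t$. By induction along $\prec$, these seeds determine $f_t,y_t,A_t,z_t,w_t,m_t,h_t$, and $J_t$. This remains true for adaptive losses when $\prec$ is the playing order, after conditioning on the adversary's own randomness. All martingales below are indexed by $\prec$.

Define the homogeneous extension of $f_t$ by
$$F_t(v)=\sup\big\{\langle(b,\ f_t(y)-\langle b,y\rangle),\,v\rangle:\ y\in\operatorname{int}\mathcal K,\ b\in\partial f_t(y)\big\}.$$
It is sublinear, meaning convex and positively homogeneous. It is $3M$-Lipschitz, and $F_t(\tau\tilde x)=\tau f_t(x)$ for $\tau\ge0$ and $x\in\mathcal K$. The first $n$ coordinates of any of its gradients have norm at most one. Put
$$g_t=\nabla F_t^{A_t}(\tilde z_t),\quad H_t=\nabla^2F_t^{A_t}(\tilde z_t),\quad Q_t=H_t+J_t,\quad\bar A_t=\rho_t^2I+\frac1c\sum_{s\in\mathcal O_t}Q_s.$$
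The forecast error, convexity gap, and projection gain are
$$e_t(x)=\langle g_t,\tilde z_t-\tilde x\rangle-\|z_t-m_t\|+\langle\nu_t-h_t,m_t-x\rangle,$$
$$\Delta_t(x)=f_t(x)-\langle g_t+a_t\nabla P^{A_t}(\tilde m_t),\tilde x\rangle,\qquad\gamma_t=\|y_t-m_t\|-\|z_t-m_t\|.$$

**Lemma 1.** *For every $t$ and $x\in\mathcal K$, we have $Q_t\succeq0$, $\Delta_t(x)\ge0$, and:*

- (a) $F_t^{A_t}(\tilde z_t)-f_t(x)\le\langle h_t,y_t-x\rangle+e_t(x)+\operatorname{tr}(Q_tA_t^{-1})-\Delta_t(x)-\gamma_t$.
- (b) $\frac12\Delta_t(x)+\gamma_t\ge\frac{\alpha_t}{16}\|y_t-x\|^2$.
- (c) $\tilde x^\top Q_t\tilde x\le\|\tilde x\|_{A_t}(\ell\Delta_t(x)+1/N)$ *and* $\|Q_tA_t^{-1/2}\|\le\Gamma$.
- (d) $e_t(w_t)\le0$ *and* $|e_t(x)|\le10$.

**Lemma 2.** *For every $t$ and $x\in\mathcal K$,*
$$|\mathbb E_tY_t-F_t^{A_t}(\tilde z_t)|\le N^{-6},\qquad\pm(\mathbb E_t\hat H_t-H_t)\preceq2N^{-6}A_t,\qquad e_t(x)-\frac2N\le\mathbb E_t\hat e_t(x)\le e_t(x).$$

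**Lemma 3.** *Let $\varrho(x)=\max_t\|\tilde x\|_{A_t}$. With probability at least $1-\beta/3$, for all $x\in\mathcal K$,*
$$\sum_te_t(x)\le2+88M\varrho(x)\sqrt{nTL}.$$

**Lemma 4.** *With probability at least $1-\beta/3$, we have $\frac12\bar A_t\preceq A_t\preceq\frac32\bar A_t$ for all $t$, and $\sum_t\operatorname{tr}(Q_tA_t^{-1})\le32cnL$.*

By Lemma 2 and Azuma's inequality, with probability at least $1-\beta/3$,
$$\sum_tY_t\le\sum_tF_t^{A_t}(\tilde z_t)+O(M\sqrt{TL}).\tag{4}$$
Assume that (4) and the events of Lemmas 3 and 4 hold. Fix $x\in\mathcal K$, and write $\varrho=\varrho(x)$ and $\Delta=\sum_t\Delta_t(x)$.

The main point is that $\varrho$ can be large only if $\Delta$ is large. Lemma 4, Lemma 1(c), and $\|\tilde x\|^2\le2$ give
$$\varrho^2\le3\rho_T^2+\frac3{2c}\sum_t\tilde x^\top Q_t\tilde x\le3\rho_T^2+\frac{3\varrho}{2c}(\ell\Delta+1).$$
Hence $\varrho\le2\rho_T+2(\ell\Delta+1)/c$. Substituting this into Lemma 3, with the definitions of $\rho_T$ and $c$, yields
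$$\sum_te_t(x)\le2+176M\rho_0\sqrt{nTL}+\frac{528\,\epsilon\sigma}{C}+\frac{176\,\epsilon(\ell\Delta+1)}{C\Gamma L}\le O(cnL)+\epsilon\sigma+\frac\Delta2.\tag{5}$$
Now sum Lemma 1(a), and apply (4), (5), and Lemma 4:
$$\sum_t\big(Y_t-f_t(x)\big)\le\sum_t\Big(\langle h_t,y_t-x\rangle-\frac{\Delta_t(x)}2-\gamma_t\Big)+\epsilon\sigma+O(cnL).$$
Apply Lemma 1(b), and note that $cnL=200CM(M+1/r)L^3n^{3/2}\sqrt T/\epsilon$. Undoing the rescaling proves the theorem. ∎

## 5 Conclusion and future work

We reduced delayed BCO to delayed online linear optimization without inflating the regret of the base learner. This determines the leading term of the minimax regret when delay dominates. It also gives a $\sqrt T$ rate with a dimension-free $O(\sigma\log T)$ delay term for strongly convex losses.

Three questions remain. We do not know whether the term $\sqrt{\sigma E}$ in Theorem 3 is necessary. Our analysis does not cover adaptive losses combined with out-of-order arrivals. Finally, it would be useful to obtain Theorem 1 with the $O(n^2)$ per-round cost that He and Zhang (2026) achieve without delays.

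## A Two auxiliary lemmas

Throughout this section, $\zeta\sim\mathcal N(0,A^{-1})$, $\xi=A^{1/2}\zeta$, and $X=\tilde z+\zeta$.

**Lemma 5.** *Let $F$ be sublinear and $\Lambda$-Lipschitz. Set $g=\nabla F^A(\tilde z)$, $H=\nabla^2F^A(\tilde z)$, and $\Delta_F(v)=F(v)-\langle g,v\rangle$. Then $H\succeq0$, $\Delta_F\ge0$, and for every $v$,*
$$g=\mathbb E^A[F(X)A\zeta],\qquad H=\mathbb E^A[F(X)(A\zeta\zeta^\top A-A)],\tag{6}$$
$$F^A(\tilde z)-F(v)=\langle g,\tilde z-v\rangle+\operatorname{tr}(HA^{-1})-\Delta_F(v),\tag{7}$$
$$v^\top Hv\le\|v\|_A\big(\ell\Delta_F(v)+2\Lambda\|v\|N^{-50}\big),\tag{8}$$
$$\|HA^{-1/2}\|\le\ell\,\mathbb E^A\|\nabla F(X)\|+\Lambda N^{-50}.\tag{9}$$

*Proof.* The function $F^A$ is smooth and convex. Differentiating the Gaussian density gives (6). Differentiating $F$ once instead gives $g=\mathbb E^A\nabla F(X)$ and $H=\mathbb E^A[\nabla F(X)\zeta^\top A]$. Taking expectations in Euler's identity $F(X)=\langle\nabla F(X),X\rangle$ then gives (7).

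If $Z$ is standard normal and $0\le b\le b_{\max}$ is any random variable, splitting at $|Z|=\ell$ gives
$$\mathbb E[b|Z|]\le\ell\,\mathbb Eb+b_{\max}e^{-\ell^2/2}=\ell\,\mathbb Eb+b_{\max}N^{-50}.\tag{10}$$
By sublinearity, $b=F(v)-\langle\nabla F(X),v\rangle$ lies in $[0,2\Lambda\|v\|]$, and its mean is $\Delta_F(v)$. Moreover, $v^\top Hv=-\mathbb E^A[b\langle A\zeta,v\rangle]$, where $\langle A\zeta,v\rangle\sim\mathcal N(0,\|v\|_A^2)$. So (10) gives (8).

For a unit vector $u$, we have $HA^{-1/2}u=\mathbb E^A[\nabla F(X)\langle\xi,u\rangle]$. Applying (10) with $b=\|\nabla F(X)\|$ gives (9). ∎

Step 1 of Algorithm 1 always ensures $\frac12\rho_0^2I\preceq A_t\preceq N^4I$, so the next lemma applies in every round.

**Lemma 6.** *Let $\frac12\rho_0^2I\preceq A\preceq N^4I$, $\Psi(z)=P^A(\tilde z)$, and $p(z)=\mathbb P^A(P(\tilde z+\zeta)>0)$.*

- (a) $\mathbb P^A(\|\zeta\|>r/4)\le N^{-100}$, $\mathbb E^A\|\zeta\|^4\le1$, *and* $\Psi(0)<N^{-30}$.
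- (b) *If $\Psi(z)\le N^{-30}$, then $p(z)\le2N^{-14}$ and $z\in\mathcal K$.*
- (c) *If $\Psi(z)=N^{-30}$, then $p(z)\ge N^{-30}$ and $\|\nabla\Psi(z)\|\ge p(z)/4$.*

*Proof.* The function $P$ is sublinear and $(2/r)$-Lipschitz. Almost everywhere, its last partial derivative is $-\mathbf 1\{P>0\}$, and its gradient vanishes on $\{P=0\}$.

(a) We have $\|\zeta\|\le\sqrt2\|\xi\|/\rho_0$, which gives the moment bound. Since $\mathbb Ee^{\|\xi\|^2/4}=2^{(n+1)/2}$, the tail probability is at most $2^ne^{-C^2nL/128}\le N^{-100}$. Cauchy–Schwarz now gives
$$\tfrac2r\,\mathbb E^A\big[\|\zeta\|\mathbf 1\{\|\zeta\|>r/4\}\big]\le N^{-49}.\tag{11}$$
If $\|\zeta\|\le r/4$, then $P(\tilde0+\zeta)=0$. Hence $\Psi(0)\le N^{-49}$.

(b) Write $p=p(z)$, and let $u$ be the last coordinate vector. The function $\phi(s)=P^A(\tilde z+su)$ is nonnegative, with $\phi'(0)=-p$ and $\phi''\le\mathbb E^A|\langle A\zeta,u\rangle|\le N^2$. Therefore
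$$0\le\phi(p/N^2)\le N^{-30}-p^2/(2N^2),$$
so $p\le2N^{-14}$. If $z\notin\mathcal K$, a hyperplane separating $\tilde z$ from the cone would give $p\ge1/2$.

(c) Let $\chi=\frac2r\mathbb E^A[\|\zeta\|\mathbf 1\{P(X)>0\}]$. By (11), $\chi\le p/2+N^{-49}$. Since $P(\tilde z)=0$, we also have $N^{-30}=\Psi(z)\le\chi$. Thus $p\ge N^{-30}$ and $\chi\le3p/4$. Euler's identity and $\|z\|\le1$ give
$$0\le\Psi(z)=\langle\nabla\Psi(z),z\rangle-p+\mathbb E^A\langle\nabla P(X),\zeta\rangle\le\|\nabla\Psi(z)\|-p/4.\qquad∎$$

## B Proof of Lemmas 1 and 2

**Proof of Lemma 1.** By Lemma 6, $\mathcal C_t$ is a closed convex subset of $\mathcal K$, and its defining constraint is strictly feasible. If $w_t\notin\mathcal C_t$, the optimality conditions for projection show that $\Psi_t(m_t)=N^{-30}$ and that $w_t-m_t$ is a positive multiple of $\nabla\Psi_t(m_t)$. In that case Lemma 6(c) gives $a_t\le8/p(m_t)\le8N^{30}$.

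In all cases, therefore, $a_tP$ is $N^{31}$-Lipschitz, and
$$\nu_t=a_t\nabla\Psi_t(m_t),\qquad\mathbb E^{A_t}\|a_t\nabla P(\tilde m_t+\zeta)\|\le16/r.$$
Apply Lemma 5 to $F_t$ at $z_t$ and to $a_tP$ at $m_t$, with $v=\tilde x$. Since $P(\tilde x)=0$, the two nonnegative gaps sum to $\Delta_t(x)$. The two Hessians sum to $Q_t\succeq0$.

(a) Add the two instances of (7), and drop the term $a_t\Psi_t(m_t)\ge0$ from the left side:
$$F_t^{A_t}(\tilde z_t)-f_t(x)\le\langle g_t,\tilde z_t-\tilde x\rangle+\langle\nu_t,m_t-x\rangle+\operatorname{tr}(Q_tA_t^{-1})-\Delta_t(x).$$
Because $\langle h_t,y_t-m_t\rangle=\|y_t-m_t\|$, the first two terms on the right sum to $\langle h_t,y_t-x\rangle+e_t(x)-\gamma_t$.

(b) Projection gives $\|y_t-m_t\|^2\ge\|z_t-m_t\|^2+\|y_t-z_t\|^2$. Together with (3), this implies
$$\gamma_t\ge\frac{\|y_t-z_t\|^2}{2\operatorname{diam}(\mathcal K)}\ge\frac{\alpha_t}4\|y_t-z_t\|^2.$$
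Let $X=\tilde z_t+\zeta$ with $\zeta\sim\mathcal N(0,A_t^{-1})$. With probability $1-p(z_t)$, we have $X=\tau\tilde y$ for some $\tau>0$ and $y\in\operatorname{int}\mathcal K$, and $F_t$ is differentiable at $X$. Then
$$F_t(\tilde x)-\langle\nabla F_t(X),\tilde x\rangle=f_t(x)-f_t(y)-\langle\nabla f_t(y),x-y\rangle\ge\frac{\alpha_t}2\|y-x\|^2.$$
Here $\tau(y-z_t)=\zeta_{1:n}-\zeta_{n+1}z_t$. This centered Gaussian vector has nonnegative inner product with $z_t-x$ with probability at least $1/2$. So $\|y-x\|\ge\|z_t-x\|$ with probability at least $1/2-p(z_t)\ge1/3$.

The left side of the last display is always nonnegative, so $\Delta_t(x)\ge\frac{\alpha_t}6\|z_t-x\|^2$. The claim follows from $a^2/12+b^2/4\ge(a+b)^2/16$ and the triangle inequality.

(c) Add the two instances of (8) to get the first bound. The two instances of (9) give $\|Q_tA_t^{-1/2}\|\le\ell(3M+16/r)+1\le\Gamma$.

(d) Let $g_t'$ be the first $n$ coordinates of $g_t$, so that $\|g_t'\|\le1$. Then $e_t(m_t)\le0$, and
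$$e_t(w_t)-e_t(m_t)=-\langle g_t'-h_t,w_t-m_t\rangle-2\|w_t-m_t\|\le0.$$
The three terms defining $e_t(x)$ are at most $2$, $2$, and $6$ in absolute value. ∎

**Proof of Lemma 2.** Let $Y(\zeta)$ be the loss of the action that Step 3 selects from a perturbation $\zeta$, and let $X=\tilde z_t+\zeta$. If $P(X)=0$ and $\|\zeta\|\le r/4$, then $q(\zeta)=X_{n+1}$, and homogeneity gives $q(\zeta)Y(\zeta)=F_t(X)$. In every case, $|qY-F_t(X)|\le7M(1+\|\zeta\|)$. By Lemma 6(a,b) and Cauchy–Schwarz,
$$\mathbb E^{A_t}(qY-F_t(X))^2=O\big(M^2(N^{-14}+N^{-50})\big)\le N^{-12}.$$
Hence, for every square-integrable $\phi$,
$$\big|\mathbb E_t[Y_t\phi(\zeta_t)]-\mathbb E^{A_t}[F_t(X)\phi(\zeta)]\big|\le N^{-6}(\mathbb E^{A_t}\phi^2)^{1/2}.$$
Taking $\phi=1$ gives the first claim. Taking $\phi=\langle A_t\zeta,v\rangle^2-\|v\|_{A_t}^2$ and using (6) gives the second.

For the third, take $\phi=n+2-\|\zeta\|_{A_t}^2-\langle A_t\zeta,\tilde x\rangle$, whose $L^2$ norm is $O(N^2)$. By (6), and by (7) with $v=0$,
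$$\mathbb E^{A_t}[F_t(X)\phi]=F_t^{A_t}(\tilde z_t)-\operatorname{tr}(H_tA_t^{-1})-\langle g_t,\tilde x\rangle=\langle g_t,\tilde z_t-\tilde x\rangle.$$
Thus $Y_tU_t(x)$ estimates this quantity with bias at most $1/N$. The term $-1/N$ in $\hat e_t$ makes the bias one-sided. ∎

## C Proof of Lemma 3

Let $\bar e_t=\mathbb E_t\hat e_t$. By Lemmas 1(d) and 2, $\bar e_t(w_t)\le0$ and $|\bar e_t|\le11$ on $\mathcal K$.

**A moment bound.** Fix $v=\eta\tilde x\in\mathcal V$, and let $\lambda=2\eta M\le1/16$. In terms of $\xi=A_t^{1/2}\zeta_t$,
$$U_t(x)=1-\big(\|\xi\|^2-(n+1)\big)-\langle A_t^{1/2}\tilde x,\xi\rangle.$$
Let $k$ be the mean of $\cosh(\lambda U_t(x))$ when $\xi$ is standard Gaussian. Recall that $\mathbb Ee^{s(\chi_j^2-j)}\le e^{2js^2}$ for $|s|\le1/4$. Cauchy–Schwarz and $\|\tilde x\|_{A_t}^2\ge\rho_0^2/2\ge9n$ give
$$k\le\cosh(\lambda)\exp\big(4(n+1)\lambda^2+\lambda^2\|\tilde x\|_{A_t}^2\big)\le\exp\big(2\lambda^2\|\tilde x\|_{A_t}^2\big).$$
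Since $q\le2$ and $\cosh\ge1$, we have $\mathbb E_t\cosh(\lambda U_t(x))\le2k-1\le k^2$.

If $Z'$ is an independent copy of a random variable $Z$, convexity gives $\mathbb Ee^{\pm(Z-\mathbb EZ)}\le\mathbb E\cosh(Z-Z')\le\mathbb E\cosh(2Z)$. Applying this to $Z=\eta Y_tU_t(x)$ yields
$$\mathbb E_t\exp\big(\pm(\hat e_t[v]-\bar e_t[v])\big)\le\exp\big(16M^2\|v\|_{A_t}^2\big).\tag{12}$$

**Two supermartingales.** We have $|\bar e_t[v]|\le11\eta\le1/2$ and $\bar e_t[v]^2\le4M^2\|v\|_{A_t}^2$. Since $e^{a-a^2}\le1+a$ for $a\ge-1/2$, inequality (12) gives
$$\mathbb E_t\exp\big(\hat e_t[v]-20M^2\|v\|_{A_t}^2\big)\le1+\bar e_t[v].$$
By Step 4, $\int_{\mathcal V}W_t(v)\bar e_t[v]\,dv$ is a positive multiple of $\bar e_t(w_t)\le0$. The total weight is therefore a supermartingale. Consequently, the average over $\mathcal V$ of
$$\exp\sum_t\big(\hat e_t[v]-20M^2\|v\|_{A_t}^2\big)$$
has expectation at most one. By (12), the same holds with $\bar e_t-\hat e_t$ in place of $\hat e_t$. The geometric mean of these two integrands is $e^{\psi(v)}$, where
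$$\psi(v)=\frac12\sum_t\bar e_t[v]-20M^2\sum_t\|v\|_{A_t}^2.$$
By the AM–GM and Markov inequalities, with probability at least $1-\beta/3$ the average of $e^\psi$ over $\mathcal V$ is at most $3/\beta$.

**From the average to every point.** The function $\psi$ is concave and at least $-N^5$ on $\mathcal V$. Let $\theta=N^{-5}$. The set $(1-\theta)v+\theta\mathcal V\subseteq\mathcal V$ has relative volume $\theta^{n+1}$, and on it $\psi\ge(1-\theta)\psi(v)-1$. On the event above, therefore,
$$(1-\theta)\psi(v)\le1+\ln(3/\beta)+5(n+1)L\le12nL,$$
so $\psi(v)\le24nL$ for every $v\in\mathcal V$.

Given $x$, choose $\eta=\sqrt{nL/T}/(M\varrho(x))$. This is at most $1/(32M)$ because $\varrho(x)\ge\rho_0/\sqrt2$. Taking $v=\eta\tilde x$ gives
$$\sum_t\bar e_t(x)\le\frac{2(24+20)nL}{\eta}=88M\varrho(x)\sqrt{nTL}.$$
Finally, $\sum_te_t(x)\le\sum_t\bar e_t(x)+2$ by Lemma 2. ∎

## D Proof of Lemma 4

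The matrices $\bar A_t$ increase with $t$. Lemma 1(c) gives $\|Q_t\|\le\Gamma N^2\le cN^2$, so on every run
$$\bar A_t\preceq\rho_T^2I+\frac1c\sum_{s\le T}Q_s\preceq\frac12N^4I.\tag{13}$$

**Concentration.** We use the method of Ahlswede and Winter (2002) with a changing normalization. List the rounds as $t_1\prec\dots\prec t_T$. Let $B_k=\bar A_{\max\{t_1,\dots,t_k\}}$, which is predictable and increasing in $k$. Define
$$Z_k=B_k^{-1/2}\Big(\sum_{j\le k}\mathbf 1\{A_{t_j}\preceq2\bar A_{t_j}\}\big(\hat H_{t_j}-\mathbb E_{t_j}\hat H_{t_j}\big)\Big)B_k^{-1/2}.$$
With $Z_0=0$ and $B_0=B_1$, we can write $Z_k=O_kZ_{k-1}O_k^\top+\Xi_k$. Here $O_k=B_k^{-1/2}B_{k-1}^{1/2}$ is a predictable contraction, and $\Xi_k$ is conditionally centered.

Put $\theta=1/(32M\sqrt{nT})$, which is at most $1/(32Mn)$. Fix $k$, and write $t=t_k$, $\xi=A_t^{1/2}\zeta_t$, and $S=Y_t(\xi\xi^\top-I)$. Then $\Xi_k=K(S-\mathbb E_tS)K^\top$ for a predictable matrix $K$ with $\|K\|^2\le2$. Namely, $K=B_k^{-1/2}A_t^{1/2}$ if the indicator is one, and $K=0$ otherwise.

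The density of $\xi$ is at most twice the standard Gaussian density, so $\|\mathbb E_tS\|\le3M$. It follows that
$$\theta\|\Xi_k\|\le\frac{\|\xi\|^2+4}{16n},\qquad\Xi_k^2\preceq2M^2K\big(2\|\xi\|^2\xi\xi^\top+20I\big)K^\top.$$
For a standard Gaussian $\xi$, we have $\mathbb Ee^{\|\xi\|^2/(8n)}=O(1)$. Rotational invariance and Cauchy–Schwarz then give
$$\mathbb E\big[\|\xi\|^2\xi\xi^\top e^{\|\xi\|^2/(16n)}\big]=\frac{\mathbb E[\|\xi\|^4e^{\|\xi\|^2/(16n)}]}{n+1}\,I\preceq O(n)I.$$
Using $e^{\pm\theta\Xi}\preceq I\pm\theta\Xi+\theta^2e^{\theta\|\Xi\|}\Xi^2$, we obtain
$$\|\mathbb E_te^{\pm\theta\Xi_k}\|\le1+O(\theta^2M^2n)=1+O(1/T).$$

Multiplication by contractions cannot increase singular values, so $\operatorname{tr}\cosh(\theta O_kZ_{k-1}O_k^\top)\le\operatorname{tr}\cosh(\theta Z_{k-1})$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$. It now gives
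$$\mathbb E_t\operatorname{tr}\cosh(\theta Z_k)\le\big(1+O(1/T)\big)\operatorname{tr}\cosh(\theta Z_{k-1}).$$
Hence $\mathbb E\operatorname{tr}\cosh(\theta Z_k)=O(n)$. By Markov's inequality and a union bound, with probability at least $1-\beta/3$,
$$\max_k\|Z_k\|=O(ML\sqrt{nT}).\tag{14}$$

**Comparison of $A_t$ and $\bar A_t$.** Assume (14), and suppose the claimed comparison holds before round $t$. If $\mathcal O_t$ is empty, then $A_t=\bar A_t$. Otherwise $\mathcal O_t=\{t_1,\dots,t_k\}$ for some $k$, and all these rounds are earlier than $t$. Thus their indicators equal one, and $B_k\preceq\bar A_t$. By (14) and Lemma 2,
$$\pm(A_t^\circ-\bar A_t)\preceq\frac{O(ML\sqrt{nT})+4TN^{-6}}c\,\bar A_t\preceq\frac12\bar A_t.$$
By (13), the test in Step 1 succeeds, so $A_t=A_t^\circ$. This completes the induction.

**Pending curvature.** For $s\le t$, Lemma 1(c) and $\|A_s^{-1/2}\|\le\sqrt2/\rho_s$ give
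$$Q_s\preceq\frac{\sqrt2\,\Gamma}{\rho_s}A_s\preceq\frac{3\Gamma}{\rho_s}\bar A_t.$$
By (1), the $i$-th oldest pending round $s$ has $\rho_s\ge3\Gamma Li/c$. Therefore
$$\frac1c\sum_{s\in[t]\setminus\mathcal O_t}Q_s\preceq\frac1L\sum_{i=1}^T\frac1i\,\bar A_t\preceq\bar A_t.$$
So $\Sigma_t=I+c^{-1}\sum_{s\le t}Q_s$ satisfies $\Sigma_t\preceq2\bar A_t\preceq4A_t$. Concavity of the log-determinant and (13) give
$$\sum_t\operatorname{tr}(Q_tA_t^{-1})\le4c\sum_t\operatorname{tr}\big((\Sigma_t-\Sigma_{t-1})\Sigma_t^{-1}\big)\le4c\ln\det\Sigma_T\le32cnL.\qquad∎$$

## E Proof of Theorem 2

If $\delta\ge r$, the bound exceeds $2GRT$ and is trivial. Otherwise, let $z_t=(1-\delta/r)y_t$, and let $\hat f_t(z)$ be the average of $f_t$ over $z+\delta\mathcal B$. On $(1-\delta/r)\mathcal K$, this function is convex, $G$-Lipschitz, and within $\delta G$ of $f_t$.

Let $\mathbb E_t$ condition on $\{u_s:s\prec t\}$, which determines $y_t,w_t,h_t$. The identity of Flaxman et al. (2005) states that $g_t:=\mathbb E_t[\frac n\delta f_t(x_t)u_t]=\nabla\hat f_t(z_t)$, so $\|g_t\|\le G$. For any fixed $x\in\mathcal K$, comparison with $(1-\delta/r)x$ gives
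$$f_t(x_t)-f_t(x)\le(1-\delta/r)\langle g_t,y_t-x\rangle+3\delta G+\frac{\delta GR}r\le\langle g_t,y_t-x\rangle+\frac{6\delta GR}r.$$
In arrival order, the $w_t$ are the iterates of projected gradient descent on vectors of norm at most $nM/\delta+G$, with conditional means $g_t-h_t$. Telescoping squared distances gives
$$\mathbb E\sum_t\langle g_t-h_t,w_t-x\rangle\le\frac{R^2}{2\eta}+\frac{\eta T}2\Big(\frac{nM}\delta+G\Big)^2=R\Big(\frac{nM}\delta+G\Big)\sqrt T.$$
By (2), the expected regret is at most $\mathcal R(\mathcal A)+6\delta GRT/r+R(nM/\delta+G)\sqrt T$. Substitute $\delta$ and use $2\sqrt6<5$. ∎

## F Proof of Theorem 3

**Upper bound.** Take base learners with $\mathcal R(\mathcal A)\to V$. Apply either Theorem 2, or Theorem 1 with $\beta=1/(2T)$ and $\epsilon=\min\{1,\sqrt{E/\sigma}\}$. In the latter case, the failure event adds at most $GR$ to the expected regret.

**Lower bounds.** Since $M\ge GR$, linear losses $\langle h_t,\cdot\rangle$ with $\|h_t\|\le G$ are admissible. On such losses, the law of a bandit algorithm's action $x_t$ depends only on $(h_s)_{s\in\mathcal O_t}$. Thus $y_t=\mathbb Ex_t$ is a base learner whose regret equals the bandit algorithm's expected regret. This proves $V\le V^{\rm ban}$.

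Next, take a time with $\sigma$ pending rounds, and set $h_s=0$ on all other rounds. The outputs $y_s$ on the pending rounds do not depend on the vectors assigned to those rounds. Assign them a common vector $h$ of norm $G$, with its sign chosen so that the learner's total loss is nonnegative. The comparator $-rh/G$ shows that $V\ge Gr\sigma$.

**The ball.** This calculation combines the arguments of Weinberger and Ordentlich (2002) and Abernethy et al. (2008). Interleave $d$ copies of gradient descent started at the origin, each with step size $R/(G\sqrt{T/d})$. Each has regret at most $GR\sqrt{T/d}$, so $V\le GR\sqrt{dT}$.

Conversely, split time into blocks of length $d$. The outputs within a block do not depend on that block's vectors. In each block, use one vector of norm $G$ orthogonal to the sum of all earlier vectors, signed so that the learner's loss in the block is nonnegative. Then $\|\sum_th_t\|=G\sqrt{dT}$, and the regret is at least $GR\sqrt{dT}$. ∎

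## G Proof of Theorem 4

We use delayed follow-the-regularized-leader, as in Wan et al. (2024) and Qiu et al. (2025), and include its short analysis. Given $\mu_t>0$, set $\lambda_t=\sum_{s\le t}\mu_s$, $y_1=0$, and
$$y_t=\operatorname*{argmin}_{y\in\mathcal K}\Big\{\sum_{s\in\mathcal O_t}\langle h_s,y\rangle+\sum_{s<t}\frac{\mu_s}2\|y-y_s\|^2\Big\}.$$
Let $\phi_t(y)=\langle h_t,y\rangle+\frac{\mu_t}2\|y-y_t\|^2$, and let $y_t^+$ minimize $\sum_{s\le t}\phi_s$ over $\mathcal K$.

Adding $\frac{\mu_t}2\|y-y_t\|^2$ to the objective defining $y_t$ does not change its minimizer. The objectives for $y_t$ and $y_t^+$ are then $\lambda_t$-strongly convex, and differ by a linear term of norm at most $G\sigma_t$. Hence $\|y_t-y_t^+\|\le G\sigma_t/\lambda_t$. Induction on $T$ gives $\sum_t\phi_t(y_t^+)\le\sum_t\phi_t(x)$ for all $x\in\mathcal K$, and therefore
$$\sum_t\Big(\langle h_t,y_t-x\rangle-\frac{\mu_t}2\|y_t-x\|^2\Big)\le G^2\sum_t\frac{\sigma_t}{\lambda_t}.\tag{15}$$

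For convex losses, choose $\lambda_t=(G/R)(\sum_{s\le t}\sigma_s)^{1/2}$, which is known in round $t$. Then (15) gives
$$\mathcal R(\mathcal A)\le2R^2\lambda_T+2GR\sqrt D\le4GR\sqrt D.$$
Theorem 1 and $\sigma\le\sqrt{2D}$ give the first claim.

For $\alpha$-strongly convex losses, choose $\mu_t=\alpha/8$. The left side of (15) is then the first sum on the right side of Theorem 1, and it is at most $(8G^2/\alpha)\sum_t\sigma_t/t$. We have $\sum_t\sigma_t/t\le\sigma(1+\ln T)$. Splitting at $t=\sqrt D$, and using $\sigma_t\le t$ and $\sum_t\sigma_t\le D$, also gives $\sum_t\sigma_t/t\le2\sqrt D$. This proves the second claim. ∎
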